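# Fixed Points of Convex-Valued Nonexpansive Mappings With Bounded Range in q-Uniformly Convex Opial Spaces, Without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonexpansive multi-valued mappings whose values are closed and convex but need not be compact. Let $X$ be a $q$-uniformly convex Banach space with Opial's property. We prove that every such mapping defined on $X$ and having bounded range has a fixed point. More generally, such a self-mapping of a bounded closed convex set $K$ has a fixed point provided that it has no approximate fixed point sequence on the boundary of $K$. If $X$ has a 1-unconditional basis and $K$ is a ball or is coordinatewise star-shaped, the boundary condition can be omitted. Neither an endpoint condition nor a weakly continuous duality mapping is required. The proof replaces asymptotic centers by polygonal paths of least weighted energy. We give applications to split systems and split mixed equilibrium problems with multiple output sets.

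2020 *Mathematics Subject Classification.* 47H04, 47H09, 47H10, 46B20.

*Key words and phrases.* multi-valued nonexpansive mapping; non-compact values; Opial's property; unconditional basis; multiple output sets.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $X$. Write $CC(K)$ for the family of nonempty bounded closed convex subsets of $K$, and $\mathcal H$ for the Hausdorff distance. A mapping $T:K\to CC(K)$ is *nonexpansive* if

$$\mathcal H(Tx,Ty)\le\|x-y\|,\quad \forall\, x,y\in K. \tag{1.1}$$

The fixed point problem for $T$ is to find $z\in K$ such that

$$z\in Tz. \tag{1.2}$$

For contractions, Nadler [14] solved (1.2) assuming only that the values are closed and bounded. The classical theorems for nonexpansive mappings need compact values. Markin [12] treated Hilbert spaces, Browder [2] spaces with a weakly continuous duality mapping, Lami Dozo [9] spaces with Opial's property, and Lim [10] uniformly convex spaces. The later extensions in [5, 8] keep this hypothesis; see the surveys [4, 19]. The recent preprint [16] covers all reflexive spaces, but concerns single-valued mappings.

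The literature on iterative methods, on the other hand, regularly allows non-compact values. Nkwuda et al. [15] studied a split mixed equilibrium problem with multiple output sets, coupled with fixed point constraints for multi-valued mappings defined on a whole Hilbert space. Their third question asks whether compactness conditions on these mappings can be avoided. They consider it for convergence, and assume that a solution exists. The corresponding existence problem meets the following obstacle.

**Example 1.1.** Let $B$ be the closed unit ball of $\ell_2$ and $(g_n)$ its standard basis. On the Hilbert space $\mathbb R\oplus\ell_2$ put
$$T(t,\xi)=\{\min(\|\xi\|,1)\}\times B .$$
This mapping is nonexpansive and has bounded range. Every point $(1,g_n)$ is fixed. The weak limit $(1,0)$, which is also the asymptotic center of the sequence, is not fixed.

Thus both the demiclosedness argument of [9] and the asymptotic center argument of [10] break down.

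**Questions:**

(1) Can convexity of the values replace their compactness in spaces with Opial's property?

(2) Is there a special approximate fixed point sequence that converges in norm?

Our answer to the first question is the following theorem. Its proof produces a sequence of the kind asked for in the second. The terminology is recalled in Section 2.

**Theorem 1.1.** *Let $X$ be a $q$-uniformly convex Banach space, let $K\subset X$ be nonempty, bounded, closed and convex, and let $T:K\to CC(K)$ be nonexpansive. Then $T$ has a fixed point in each of the following cases:*

(a) *$X$ has Opial's property and $\inf_{x\in\partial K}d(x,Tx)>0$;*

(b) *$X$ has a 1-unconditional basis and $K$ is a translate of a coordinatewise star-shaped set, for instance a ball.*

*In particular, if $X$ is $q$-uniformly convex and has Opial's property, then every nonexpansive $T:X\to CC(X)$ with bounded range has a fixed point.*

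The theorem covers the mixed-norm spaces $\ell_p(\ell_r)$, $1<p,r<\infty$. Every superreflexive space with an unconditional basis has an equivalent norm to which it applies (Remark 2.1). We do not settle the problem for arbitrary $K$, or for $L_p[0,1]$, $p\ne2$, with its usual norm.

The idea of the proof is that a nonexpansive multi-valued mapping can be followed along a polygonal path with almost no increase in the length of any edge. We consider paths whose $n$th vertex lies in a finite-dimensional space $X_n$. These spaces grow so fast that the image of a path is again admissible after a shift of the index, and the weights of the energy vary so slowly that the shift has bounded cost. Brouwer's theorem then gives a minimizing path whose image is almost minimizing, and uniform convexity forces the two paths together. Opial's property is needed only to prove that the path converges.

Following a mapping from point to point is the device of Nadler [14]. The partition of unity in Lemma 3.2 is the usual one from selection theory [13], and the energy resembles the norms of real interpolation [11].

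## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Let $q\ge2$. The space $X$ is *$q$-uniformly convex* if there is $\kappa>0$ such that

$$\Big\|\frac{x+y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}{2}-\frac\kappa2\|x-y\|^q,\quad\forall\,x,y\in X. \tag{2.1}$$

This is equivalent to a bound $\delta_X(\varepsilon)\ge c\varepsilon^q$ for the modulus of convexity [1]. Such a space is reflexive, and it has the same property for every larger exponent.

The space $X$ has *Opial's property* [17] if $x_n\rightharpoonup x$ and $y\neq x$ imply
$$\liminf_{n\to\infty}\|x_n-x\|<\liminf_{n\to\infty}\|x_n-y\|.$$

If $X$ has a basis $(g_i)$, we write $x=\sum_i x(i)g_i$. The basis is *1-unconditional* if $\|x\|\le\|y\|$ whenever $|x(i)|\le|y(i)|$ for all $i$. In that case we call $K$ *coordinatewise star-shaped* if $\sum_i\theta_ix(i)g_i\in K$ whenever $x\in K$ and $0\le\theta_i\le1$.

**Remark 2.1.** The following facts are standard.

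(1) A $q$-uniformly convex space with a 1-unconditional basis has Opial's property. Indeed, let $x_n\rightharpoonup0$ with $\|x_n\|$ convergent. Deleting initial coordinates gives $\liminf\|x_n-y/2\|\ge\lim\|x_n\|$. Then (2.1) gives $\liminf\|x_n-y\|^q\ge\lim\|x_n\|^q+\kappa\|y\|^q$.

(2) A superreflexive space has an equivalent norm satisfying (2.1) for some $q$ [18]. If it has an unconditional basis, averaging the $q$th power of this norm over all sign changes preserves (2.1) and makes the basis 1-unconditional.

(3) Inequality (2.1) and Opial's property pass to closed subspaces and to finite weighted $\ell_q$-sums. Weak continuity of a duality mapping does not pass to such sums. It already fails in $\ell_2\oplus_q\ell_2$ for $q>2$, along the sequence $(g_1+g_n,g_1)$.

For a finite-dimensional subspace $Y$, let $P_Yx$ be the point of $Y$ nearest to $x$. The mapping $P_Y$ need not be linear. We also put
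$$D(x;h)=\lim_{s\downarrow0}\frac{\|x+sh\|^q-\|x\|^q}{qs}.$$
This function is sublinear in $h$, and

$$D(x;h)\le\|x\|^{q-1}\|h\|,\qquad D(x;-x)=-\|x\|^q. \tag{2.2}$$

**Lemma 2.1.** *Assume (2.1). For finite-dimensional subspaces $Y$ and $Y_1\subset Y_2\subset\cdots$, and every $x\in X$,*

$$D(x;-P_Yx)\le-\frac\kappa q\|P_Yx\|^q,\qquad \kappa\sum_n\|P_{Y_{n+1}}x-P_{Y_n}x\|^q\le\|x\|^q. \tag{2.3}$$

*Proof.* Let $y\in Y$. The midpoint of $y$ and $P_Yx$ is no closer to $x$ than $P_Yx$ is. Hence (2.1) gives
$$\|x-y\|^q\ge\|x-P_Yx\|^q+\kappa\|P_Yx-y\|^q.$$
The first assertion follows by taking $y=0$ and using the convexity of $s\mapsto\|x-sP_Yx\|^q$. For the second, take $Y=Y_{n+1}$ and $y=P_{Y_n}x$, and sum over $n$. □

The next lemma is a uniform version of the known relation between Opial's property and orthogonality; compare [6].

**Lemma 2.2.** *Assume that $X$ satisfies (2.1) and has Opial's property. Let $F\subset X^*$ be finite and $\varepsilon>0$. There is a finite-dimensional subspace $Y_0$ such that, for every finite-dimensional $Y\supset Y_0$,*
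$$|f(x-P_Yx)|\le\varepsilon\|x\|,\quad\forall\,x\in X,\ f\in F.$$

*Proof.* Suppose not. Note that $\|x-P_Yx\|\le\|x\|$. By normalizing residuals $x-P_Yx$ that violate the conclusion, we obtain inductively unit vectors $h_k$ and functionals $f_k\in F$ with
$$|f_k(h_k)|>\varepsilon,\qquad d\big(h_k,\operatorname{span}\{h_1,\dots,h_{k-1}\}\big)=1.$$
Along a subsequence, $f_k$ is constant and $h_k\rightharpoonup h$, so $h\ne0$. Since $h$ belongs to the closed span of the $h_k$, along this subsequence
$$\liminf\|h_k-h\|\ge1=\lim\|h_k-0\|.$$
This contradicts Opial's property. □

## 3. Main Result

**Assumption 3.1.**

(1) $X$ is a real Banach space satisfying (2.1).

(2) $K\subset X$ is closed and convex, $0\in K$, and $\|x\|\le R$ on $K$ for some $R>0$.

(3) $T:K\to CC(K)$ is nonexpansive.

The condition $0\in K$ can always be arranged by a translation. In this section, $C$ denotes a positive constant that depends only on $q,\kappa,R$ and may change from line to line. Put

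$$w_n=n^{q-\frac12},\qquad q'=\frac q{q-1},\qquad\alpha=\frac1{2(q-1)}.$$

Then $q'=1+2\alpha$ and $w_n^{-1/(q-1)}=n^{-1-\alpha}$.

Given finite-dimensional subspaces $\{0\}=X_0\subset X_1\subset\cdots$, define the compact convex sets
$$K_n=K\cap X_n,\qquad \Pi_m=K_0\times\cdots\times K_m.$$
An element $v=(v_0,\dots,v_m)$ of $\Pi_m$ is called a *chain*. We associate with it

$$\Delta_n=v_n-v_{n-1},\qquad E_m=E_m(v)=\sum_{n=1}^mw_n\|\Delta_n\|^q,\qquad t_n=w_n\|\Delta_n\|^{q-1}.$$

Observe that

$$E_n-E_{n-1}=n^{-1-\alpha}t_n^{q'}. \tag{3.1}$$

A chain in $\Pi_m$ is *taut* if it minimizes $E_m$ among the chains in $\Pi_m$ with the same last point. By (2.1), this minimizer is unique. Initial segments of a taut chain are taut. An infinite chain is called taut if all its initial segments are.

A limit of taut chains in $\Pi_m$ is taut. To see this, take a competitor for the limit, replace its last point by that of an approximating chain, and pass to the limit.

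**Lemma 3.1.** *If $(v_0,\dots,v_{2m})$ is taut, then $E_m\le Cm^{1/2}$.*

*Proof.* For $1\le n\le2m$ and $0<s<1$, compare $(v_0,\dots,v_n)$ with
$$\big((1-s)v_0,\dots,(1-s)v_{n-1},v_n\big).$$
The increments of this chain are $(1-s)\Delta_k$ for $k<n$, followed by $(1-s)\Delta_n+sv_n$. Differentiating at $s=0$ and using (2.2), we obtain $E_n\le Rt_n$.

We may assume that $E_m>0$. For $m<n\le2m$, (3.1) now gives
$$E_{n-1}^{-2\alpha}-E_n^{-2\alpha}\ge2\alpha(E_n-E_{n-1})E_n^{-q'}\ge2\alpha R^{-q'}n^{-1-\alpha}.$$
Summing yields $E_m^{-2\alpha}\ge C^{-1}m^{-\alpha}$, which is the assertion. □

We now adapt the subspaces to $T$. A function on $\Pi_n$ is evaluated at a longer chain by taking the initial segment.

**Algorithm 3.1.** Construction of the subspaces.

*Fix a dense subset $Z$ of $K$ and put $X_0=\{0\}$. For $n=0,1,2,\dots$:*

(i) *Choose a finite set $G_n\subset Z$ and a continuous mapping $y_n:\Pi_n\to\operatorname{co}G_n$ such that, for all $v\in\Pi_n$,*

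$$\begin{cases}d(y_n(v),Tv_n)<2^{-n},\\[2pt] \|y_n(v)-y_{n-1}(v)\|<\|\Delta_n\|+2^{1-n}\quad\text{if }n\ge1.\end{cases} \tag{3.2}$$

(ii) *Choose any finite-dimensional subspace $X_{n+1}$ containing $X_n\cup G_n$.*

In particular, $y_n$ takes its values in $K_{n+1}$.

**Lemma 3.2.** *Under Assumption 3.1, the choice in* (i) *is always possible.*

*Proof.* The case $n=0$ is clear. Let $n\ge1$ and $v\in\Pi_n$. By (1.1) and the preceding stage,
$$d(y_{n-1}(v),Tv_n)<\|\Delta_n\|+2^{1-n}.$$
Hence some $a\in Tv_n$ satisfies both inequalities of (3.2) in place of $y_n(v)$. As they are strict and $Tv_n\subset K$, some $a\in Z$ satisfies them too.

For fixed $a\in Z$, the set $U_a$ of chains at which both inequalities hold is open. Finitely many sets $U_a$, $a\in G_n$, therefore cover $\Pi_n$. Take a subordinate partition of unity $(\varphi_a)$ and put $y_n(v)=\sum_a\varphi_a(v)a$. Since $Tv_n$ is convex, both inequalities are preserved by convex combinations. □

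The first theorem needs neither Opial's property nor any further condition on $K$.

**Theorem 3.1.** *Under Assumption 3.1, let $(X_n)$ be generated by Algorithm 3.1. Then there is an infinite taut chain $(v_m)$ such that*

$$E_m\le Cm^{1/2},\qquad d(v_m,Tv_m)\le Cm^{-1/(2q)},\quad\forall\, m\ge1. \tag{3.3}$$

*Proof.* **Step 1: A finite-dimensional problem.** Fix $L\ge2$. For $x\in K_L$, define on $\Pi_L$
$$\Phi_x(v)=E_L(v)+L^{1/2}\|x-v_L\|^q.$$
Let $v=v(x)$ be a minimizer, and let $v'\in\Pi_L$ have increments $\Delta_n'$. Comparing $v$ with $(v+v')/2$ and applying (2.1) to each term, we get

$$\kappa\Big(\sum_{n=1}^Lw_n\|\Delta_n'-\Delta_n\|^q+L^{1/2}\|v_L'-v_L\|^q\Big)\le\Phi_x(v')-\Phi_x(v). \tag{3.4}$$

Thus the minimizer is unique. By compactness, it depends continuously on $x$. Brouwer's theorem gives $x\in K_L$ with
$$x=y_{L-1}(v(x)).$$
Fix this $x$ and put $v=v(x)$. The chain $v$ is taut, so Lemma 3.1 bounds $E_m$ for $m\le L/2$. For larger $m$, comparison with the zero chain gives $E_m\le R^qL^{1/2}$. Hence

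$$E_m\le Cm^{1/2},\quad 1\le m\le L. \tag{3.5}$$

**Step 2: The image chain is almost minimizing.** Put $v_0'=0$ and $v_n'=y_{n-1}(v)$ for $1\le n\le L$. Then $v'\in\Pi_L$ and $v_L'=x$. Using (3.2), $\|\Delta_n\|\le2R$ and $w_{n+1}\le(1+C/n)w_n$, we find

$$\begin{aligned}\Phi_x(v')&\le R^q+\sum_{n=1}^{L-1}w_{n+1}\big(\|\Delta_n\|+2^{1-n}\big)^q\\&\le C+E_L(v)+C\sum_{n=1}^{L}\frac{w_n\|\Delta_n\|^q}{n}.\end{aligned}$$

By (3.5), the indices $2^j\le n<2^{j+1}$ contribute at most $C2^{-j/2}$ to the last sum. Therefore

$$\Phi_x(v')-\Phi_x(v)\le C, \tag{3.6}$$

with $C$ independent of $L$.

**Step 3: The two chains approach each other.** By (3.4), (3.6) and Hölder's inequality, for $1\le m\le L$,

$$\begin{aligned}\|v_m'-v_m\|&\le\|v_L'-v_L\|+\sum_{m<n\le L}\|\Delta_n'-\Delta_n\|\\&\le CL^{-1/(2q)}+C\Big(\sum_{n>m}n^{-1-\alpha}\Big)^{1/q'}\le Cm^{-1/(2q)}.\end{aligned}$$

Also, (3.5) gives $\|\Delta_m\|^q\le Cm^{1-q}$. Consequently,

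$$d(v_m,Tv_m)\le\|v_m-v_m'\|+d(v_m',Tv_{m-1})+\|\Delta_m\|\le Cm^{-1/(2q)}. \tag{3.7}$$

Finally, let $L\to\infty$. Each $K_m$ is compact, so along a diagonal subsequence the $m$th vertex converges for every $m$. The limiting chain is taut, and (3.5) and (3.7) pass to the limit. □

**Theorem 3.2.** *Under Assumption 3.1, suppose that $X$ has Opial's property and that*
$$\inf_{x\in\partial K}d(x,Tx)>0.$$
*Then the subspaces in Algorithm 3.1 can be chosen so that the chain of Theorem 3.1 converges in norm to a fixed point of $T$.*

*Proof.* Take $Z=K$ and write $P_n=P_{X_n}$. Once $X_n$ is known, choose a nonempty finite subset $F_n$ of the dual unit ball, containing the sets chosen earlier, such that

$$\|x\|\le2\max_{f\in F_n}|f(x)|,\quad\forall\,x\in X_n. \tag{3.8}$$

By Lemma 2.2, we can then take $X_{n+1}$ so large that

$$|f(x-P_{n+1}x)|\le2^{-n}\|x\|,\quad\forall\,x\in X,\ f\in F_n. \tag{3.9}$$

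Let $(v_m)$ be the chain of Theorem 3.1, and let $z$ be the weak limit of a subsequence. Then $z\in K$ and $d(z,X_m)\to0$. By (3.3) and the boundary condition, there is $n_0\ge2$ such that $v_m$ is interior to $K$ for all $m\ge n_0$. All indices below are at least $n_0$.

Let $h_k\in X_k$ be finitely many vectors with $\sum_kh_k=0$. For small $s>0$, replacing $\Delta_k$ by $\Delta_k+sh_k$ gives another chain, and only finitely many vertices move. Tautness therefore implies

$$\sum_kw_kD(\Delta_k;h_k)\ge0. \tag{3.10}$$

**Step 1: Estimates for the increments.** Put $s_m=m\|\Delta_m\|$, so that $t_m=m^{1/2}s_m^{q-1}$. Let $k>m$. Taking $h_m=-\Delta_m$ and $h_k=\Delta_m$ in (3.10) gives $t_m\le t_k$. By (3.1), it follows that $E_{2m}\ge C^{-1}m^{-\alpha}t_m^{q'}$. Hence

$$s_m^q\le Cm^{-1/2}E_{2m}\le C,\qquad \|\Delta_m\|\le \frac Cm,\qquad t_m\le Cm^{1/2}. \tag{3.11}$$

Next take $h_m=P_m\Delta_k$ and $h_k=-P_m\Delta_k$. By (2.2) and (2.3),
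$$\frac\kappa qw_k\|P_m\Delta_k\|^q\le t_m\|P_m\Delta_k\|,$$
and therefore

$$\|P_m\Delta_k\|\le Cs_m\,m^\alpha k^{-1-\alpha},\quad k>m. \tag{3.12}$$

We may thus define

$$b_m=v_m+\sum_{k>m}P_m\Delta_k\in X_m,\qquad\text{and}\qquad\|b_m-v_m\|\le Cs_m. \tag{3.13}$$

**Step 2: We show that**

$$|f(z-b_m)|\le Cm^{-\alpha},\quad\forall\,f\in F_{m-1}. \tag{3.14}$$

Let $k>m^2$ and $l=\lfloor\sqrt k\rfloor$. Then $f\in F_{l-1}$, so (3.9), (3.11) and (3.12) give
$$|f(\Delta_k)|\le\|P_l\Delta_k\|+2^{1-l}\|\Delta_k\|\le Ck^{-1-\alpha/2}.$$
The same bound holds for $\|P_m\Delta_k\|$ by (3.12). In particular, $f(v_k)$ converges, and its limit is $f(z)$. Hence
$$f(z-b_m)=\sum_{k>m}f(\Delta_k-P_m\Delta_k).$$
Using (3.9) for the terms with $k\le m^2$, we obtain
$$|f(z-b_m)|\le C2^{-m}\sum_{m<k\le m^2}\frac1k+C\sum_{k>m^2}k^{-1-\alpha/2}\le Cm^{-\alpha}.$$

**Step 3: There are integers $m(M)\in[M,2M)$ such that $b_{m(M)}\to z$ as $M\to\infty$.**

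Apply (3.8) to $b_m-P_mz$, and use (3.14) at the index $m+1$. This gives

$$\|b_m-z\|\le2\|b_{m+1}-b_m\|+Cm^{-\alpha}+3d(z,X_m). \tag{3.15}$$

Since $P_{m+1}\Delta_{m+1}=\Delta_{m+1}$, we have
$$b_{m+1}-b_m=\sum_{k>m}(P_{m+1}\Delta_k-P_m\Delta_k).$$
For each $k$, Lemma 2.1 and Hölder's inequality yield
$$\frac1M\sum_{m=M}^{2M-1}\|P_{m+1}\Delta_k-P_m\Delta_k\|\le(\kappa M)^{-1/q}\|\Delta_k\|\le\frac{CM^{-1/q}}k.$$
We use this for $k\le M^2$, and (3.12) for $k>M^2$. The result is
$$\frac1M\sum_{m=M}^{2M-1}\|b_{m+1}-b_m\|\le CM^{-1/q}\log M+CM^{-\alpha}.$$
Choose $m(M)$ to minimize the summand on the left. The claim follows from (3.15).

**Step 4: We show that $E_M=o(M^{1/2})$.** Let $l<m<L$ and put $r=\sum_{m<k\le L}P_m\Delta_k$. Define

$$h_k=\begin{cases}b_l-v_l,&k=l,\\-\Delta_k,&l<k<m,\\-\Delta_m+(v_m+r-b_l),&k=m,\\-P_m\Delta_k,&m<k\le L.\end{cases}$$

Then $h_k\in X_k$ and $\sum_kh_k=0$. In (3.10), the terms with $k>m$ are nonpositive by (2.3). Estimating the others by sublinearity and (2.2), and letting $L\to\infty$, we obtain
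$$E_m\le E_l+t_l\|b_l-v_l\|+t_m\|b_m-b_l\|.$$
Keep $l$ fixed and take $m=m(M)$. Since $E_M\le E_{m(M)}$ and $t_{m(M)}\le CM^{1/2}$, Step 3 gives
$$\limsup_{M\to\infty}M^{-1/2}E_M\le C\|z-b_l\|.$$
By Step 3 again, the right-hand side can be made arbitrarily small.

**Step 5: Strong convergence.** Step 4 and (3.11) show that $s_m\to0$. By (3.13),
$$\|v_M-z\|\le\sum_{M<k\le m(M)}\frac{s_k}k+Cs_{m(M)}+\|b_{m(M)}-z\|\to0.$$
The function $x\mapsto d(x,Tx)$ is continuous, so (3.3) gives $d(z,Tz)=0$. As $Tz$ is closed, $z\in Tz$. □

**Theorem 3.3.** *Under Assumption 3.1, suppose that $X$ has a 1-unconditional basis and that $K$ is coordinatewise star-shaped. Then the subspaces in Algorithm 3.1 can be chosen so that the chain of Theorem 3.1 converges in norm to a fixed point of $T$.*

*Proof.* The finitely supported vectors of $K$ form a dense subset $Z$. With this choice, each $X_n$ can be taken to be the span of an initial segment of the basis. Let $(v_m)$ be the chain of Theorem 3.1.

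Fix $m$, put $\sigma_i=\sum_{k\le m}|\Delta_k(i)|$, and define
$$\Delta_k'(i)=\frac{|\Delta_k(i)|}{\sigma_i}\,v_m(i),\quad 1\le k\le m,$$
with the value $0$ if $\sigma_i=0$. Then $\Delta_k'\in X_k$ and $\|\Delta_k'\|\le\|\Delta_k\|$. The partial sums of the $\Delta_k'$ belong to $K$, since $K$ is coordinatewise star-shaped, and the last of them is $v_m$. Uniqueness of taut chains gives $\Delta_k'=\Delta_k$.

As $m$ was arbitrary, for each $i$ the nonzero numbers $\Delta_k(i)$ all have the same sign. Let $z\in K$ be the weak limit of a subsequence of $(v_m)$. Each coordinate $v_m(i)$ moves monotonically from $0$ to $z(i)$, so $|z(i)-v_m(i)|\le|z(i)|$. Hence, for every $d$,
$$\limsup_{m\to\infty}\|z-v_m\|\le\Big\|\sum_{i>d}z(i)g_i\Big\|.$$
Thus $v_m\to z$, and (3.3) gives $z\in Tz$. □

**Corollary 3.1.** *Let $X$ be $q$-uniformly convex and have Opial's property.*

(1) *Every nonexpansive $T:X\to CC(X)$ with bounded range has a fixed point.*

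(2) *If $K$ is a nonempty bounded closed convex nonexpansive retract of $X$, then every nonexpansive $T:K\to CC(K)$ has a fixed point.*

*Proof.* For (1), suppose that all values of $T$ lie in the ball of radius $r$ about $0$. Apply Theorem 3.2 on the ball of radius $r+1$, on whose boundary $d(x,Tx)\ge1$. For (2), apply (1) to the composition of $T$ with the retraction. □

Theorems 3.2 and 3.3 and Corollary 3.1 prove Theorem 1.1. The next example shows that, if unbounded values are admitted, the inclusion $Tx\subset K$ cannot be weakened to $Tx\cap K\ne\emptyset$.

**Example 3.1.** Let $\ell_2^+$ be the positive cone of $\ell_2$ and $K=\{x\in\ell_2^+:\|x\|\le1\}$. Using a mapping of Kakutani's type [7], put
$$f(x)=(1-\|x\|,x(1),x(2),\dots)\in K,\qquad Tx=f(x)+\ell_2^+.$$
For $x,y\in K$ we have $\|x\|-\|y\|\le\|(x-y)^+\|$. Therefore
$$\sup_{u\in Tx}d(u,Ty)^2=\|(f(y)-f(x))^+\|^2\le\|(x-y)^+\|^2+\|(y-x)^+\|^2=\|x-y\|^2.$$
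So $T$ satisfies (1.1). If $x\in Tx$, then $0\le x(1)\le x(2)\le\cdots$, which forces $x=0$. But $0\notin T0$.

## 4. Applications

### 4.1. Application to split systems with multiple output sets

The class of spaces in Corollary 3.1 is stable under finite sums. This allows the input and the outputs of a system to lie in different spaces.

**Theorem 4.1.** *Let $Y_0,\dots,Y_N$ be Banach spaces with Opial's property, where $Y_j$ is $q_j$-uniformly convex, and let $Y=\prod_jY_j$. Let $S_j:Y\to CC(Y_j)$ have bounded ranges and satisfy*
$$\mathcal H(S_jx,S_jy)\le\sum_{i=0}^Na_{ji}\|x_i-y_i\|,\quad\forall\,x,y\in Y,$$
*where $(a_{ji})$ is a nonnegative matrix of spectral radius at most $1$. Then there is $x\in Y$ with $x_j\in S_jx$ for all $j$.*

*Proof.* Suppose first that the matrix is irreducible or has size one. By the Perron–Frobenius theorem, there are positive vectors $\xi,\zeta$ with
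$$\sum_ia_{ji}\xi_i\le\xi_j,\qquad\sum_j\zeta_ja_{ji}\le\zeta_i.$$
Put $q=\max_jq_j$ and give $Y$ the norm defined by $\|x\|^q=\sum_j\zeta_j\xi_j^{1-q}\|x_j\|^q$. This norm satisfies (2.1) and has Opial's property.

For $d_i=\|x_i-y_i\|$, Hölder's inequality gives
$$\Big(\sum_ia_{ji}d_i\Big)^q\le\xi_j^{q-1}\sum_ia_{ji}\xi_i^{1-q}d_i^q.$$
Multiplying by $\zeta_j\xi_j^{1-q}$ and summing over $j$ shows that $x\mapsto\prod_jS_jx$ is nonexpansive. Corollary 3.1 applies.

In general, a permutation of the indices makes the matrix block lower triangular, with diagonal blocks of the kind just treated. We then solve for the blocks of unknowns successively. □

For example, let $A_j:Y_0\to Y_j$ and $B_j:Y_j\to Y_0$ be bounded linear operators with $\sum_{j=1}^N\|B_j\|\|A_j\|\le1$. Let $T_j:Y_j\to CC(Y_j)$, $0\le j\le N$, be nonexpansive with bounded ranges. Then the split system
$$x\in T_0\Big(\sum_{j=1}^NB_jy_j\Big),\qquad y_j\in T_j(A_jx),\quad j=1,\dots,N,$$
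has a solution, because the associated matrix has spectral radius $(\sum_j\|B_j\|\|A_j\|)^{1/2}$. One may take $Y_j=\ell_{p_j}$ with different exponents $1<p_j<\infty$.

### 4.2. Application to split mixed equilibrium problems

Let $H=H_0,H_1,\dots,H_N$ be real Hilbert spaces, and let $A_j:H\to H_j$ be nonzero bounded linear operators with $A_0=I$. Let $R_j:H_j\to H_j$ be firmly nonexpansive. In [15], $R_j$ is the resolvent of a mixed equilibrium problem, and $Fix(R_j)=MEP(F_j,\psi_j)$.

Let $S_1,\dots,S_m:H\to CC(H)$ be $k$-strictly pseudo-contractive in the sense of Chidume et al. [3]. This means that $0\le k<1$ and

$$\mathcal H^2(S_ix,S_iy)\le\|x-y\|^2+k\|x-y-(u-v)\|^2,\quad\forall\,u\in S_ix,\ v\in S_iy. \tag{4.1}$$

We require (4.1) for every $v$, whereas the formulation in [15] requires it for some $v$. The solution set of the split problem is
$$\Omega=\Big\{x\in\bigcap_{i=1}^mFix(S_i):A_jx\in Fix(R_j),\ 0\le j\le N\Big\}.$$

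Choose positive weights with $\sum_{j=0}^N\theta_j=\sum_{i=0}^m\beta_i=1$ and $\beta_0>k$, and let $0<\gamma_j\le\|A_j\|^{-2}$. With constant parameters, the operator underlying the Halpern method of [15] is
$$Wx=\beta_0Gx+\sum_{i=1}^m\beta_iS_i(Gx),\qquad Gx=x-\sum_{j=0}^N\theta_j\gamma_jA_j^*(I-R_j)A_jx.$$

**Theorem 4.2.** *If the mappings $S_i$ have bounded ranges, then $W$ has a fixed point, whether or not $\Omega$ is empty. If some $p\in\Omega$ satisfies $S_ip=\{p\}$ for all $i$, then $Fix(W)=\Omega$.*

*Proof.* Put $\rho_j=(I-R_j)A_j$. Since $I-R_j$ is firmly nonexpansive,

$$\|Gx-Gy\|^2\le\|x-y\|^2-\sum_j\theta_j\gamma_j\|\rho_jx-\rho_jy\|^2. \tag{4.2}$$

Given $u\in S_ix$, let $v$ be its projection onto $S_iy$. By (4.1),
$$\|\beta_0(x-y)+(1-\beta_0)(u-v)\|^2\le\|x-y\|^2-(1-\beta_0)(\beta_0-k)\|x-y-(u-v)\|^2.$$
Thus each $\beta_0I+(1-\beta_0)S_i$ is nonexpansive. The mapping $W$ is a convex combination of these, composed with $G$, so it is nonexpansive too. Its values are finite sums of weakly compact convex sets, hence closed and convex.

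Since $\beta_0<1$ and the $S_i$ have bounded ranges, $W$ maps a sufficiently large ball into itself. A ball in $H$ is a nonexpansive retract, so Corollary 3.1(2) gives a fixed point.

Clearly $\Omega\subset Fix(W)$. Conversely, let $p$ be as in the statement, and let $x=\beta_0Gx+\sum_i\beta_iz_i$ with $z_i\in S_i(Gx)$. From (4.1) and (4.2),
$$\|x-p\|^2\le\|x-p\|^2-\sum_j\theta_j\gamma_j\|\rho_jx\|^2-(\beta_0-k)\sum_{i=1}^m\beta_i\|Gx-z_i\|^2.$$
Hence $\rho_jx=0$ for all $j$ and $z_i=Gx=x$ for all $i$. So $x\in\Omega$. □

The fixed points of $W$ can therefore serve as generalized solutions when the split problem is inconsistent.

## 5. Conclusion

In $q$-uniformly convex spaces with Opial's property, closed convex values can replace compact values for nonexpansive mappings of the whole space with bounded range. The same holds for self-mappings of a bounded closed convex set with no approximate fixed point sequence on its boundary. With a 1-unconditional basis, it holds for all such self-mappings of balls and of bounded closed convex coordinatewise star-shaped sets.

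Theorem 3.1 is valid for every bounded closed convex set in every $q$-uniformly convex space, and the additional hypotheses are used only to prove that the taut chain converges. We do not know whether the boundary condition in Theorem 1.1(a) can always be removed, or whether Corollary 3.1 holds in $L_p[0,1]$, $1<p<\infty$, $p\neq2$, with its usual norm.

## References

[1] K. Ball, E.A. Carlen, E.H. Lieb, Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms, Invent. Math. 115 (1994), 463–482.

[2] F.E. Browder, Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces, Proc. Sympos. Pure Math. 18, Part 2, Amer. Math. Soc., Providence, 1976.

[3] C.E. Chidume, C.O. Chidume, N. Djitté, M.S. Minjibir, Convergence Theorems for Fixed Points of Multivalued Strictly Pseudocontractive Mappings in Hilbert Spaces, Abstr. Appl. Anal. 2013 (2013), 629468.

[4] T. Domínguez Benavides, B. Gavira, Does Kirk's Theorem Hold for Multivalued Nonexpansive Mappings?, Fixed Point Theory Appl. 2010 (2010), 546761.

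[5] T. Domínguez Benavides, P. Lorenzo Ramírez, Fixed-Point Theorems for Multivalued Non-Expansive Mappings Without Uniform Convexity, Abstr. Appl. Anal. 2003 (2003), 375–386.

[6] J.-P. Gossez, E. Lami Dozo, Some Geometric Properties Related to the Fixed Point Theory for Nonexpansive Mappings, Pacific J. Math. 40 (1972), 565–573.

[7] S. Kakutani, Topological Properties of the Unit Sphere of a Hilbert Space, Proc. Imp. Acad. Tokyo 19 (1943), 269–271.

[8] W.A. Kirk, S. Massa, Remarks on Asymptotic and Chebyshev Centers, Houston J. Math. 16 (1990), 357–364.

[9] E. Lami Dozo, Multivalued Nonexpansive Mappings and Opial's Condition, Proc. Amer. Math. Soc. 38 (1973), 286–292.

[10] T.-C. Lim, A Fixed Point Theorem for Multivalued Nonexpansive Mappings in a Uniformly Convex Banach Space, Bull. Amer. Math. Soc. 80 (1974), 1123–1126.

[11] J.-L. Lions, J. Peetre, Sur une Classe d'Espaces d'Interpolation, Publ. Math. Inst. Hautes Études Sci. 19 (1964), 5–68.

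[12] J.T. Markin, A Fixed Point Theorem for Set Valued Mappings, Bull. Amer. Math. Soc. 74 (1968), 639–640.

[13] E. Michael, Continuous Selections I, Ann. of Math. 63 (1956), 361–382.

[14] S.B. Nadler, Jr., Multi-Valued Contraction Mappings, Pacific J. Math. 30 (1969), 475–488.

[15] F.M. Nkwuda, J.A. Oguntuase, H.A. Abass, M. Aphane, Solving Split Mixed Equilibrium With Multiple Output Sets and Fixed Point of Certain Multi-Valued Mappings, Int. J. Anal. Appl. 23 (2025), 280.

[16] OpenAI, Fixed Points of Nonexpansive Maps in Reflexive Banach Spaces, preprint (2026), github.com/openai/math.

[17] Z. Opial, Weak Convergence of the Sequence of Successive Approximations for Nonexpansive Mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

[18] G. Pisier, Martingales With Values in Uniformly Convex Spaces, Israel J. Math. 20 (1975), 326–350.

[19] H.-K. Xu, Metric Fixed Point Theory for Multivalued Mappings, Dissertationes Math. 389 (2000), 1–39.
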